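# On the Optimality of Coordinate Ascent Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each block update of two-block coordinate ascent variational inference (CAVI) contracts the symmetrized Kullback–Leibler divergence to the mean-field optimum by the factor $\kappa=\mathrm{GCorr}^2/4$, where $\mathrm{GCorr}<2$ is the generalized correlation of Bhattacharya, Pati and Yang. We ask whether $\kappa$ measures the difficulty of the problem or only the speed of this algorithm. We determine the minimax number of block updates, with its exact leading constant, over all randomized algorithms and all targets of given generalized correlation. There are two phases. From initial error $R$, no algorithm improves on the CAVI guarantee after $T$ updates by more than an additive $O(T^2\log R)$, so CAVI is optimal until the error is polylogarithmic in $R$. Near the optimum, the best rate per update is $(2-\sqrt{4-\kappa})/(2+\sqrt{4-\kappa})$, which is below $0.072$ however close $\kappa$ is to one. The reason is that all but boundedly many singular values of the linearized update are at most about half the largest permitted value. If the generalized correlation is controlled only over conjugate families, the first phase is unchanged and the second has rate $(1-\sqrt{1-\kappa})/(1+\sqrt{1-\kappa})$.

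## 1 Introduction

Mean-field variational inference approximates a target distribution by the closest product distribution in Kullback–Leibler (KL) divergence. The usual solver is CAVI, which optimizes one factor at a time. For two blocks, Bhattacharya, Pati and Yang [4] introduced a generalized correlation $\mathrm{GCorr}(\pi)$ and proved global contraction at rate $\kappa=\mathrm{GCorr}^2(\pi)/4$ when $\mathrm{GCorr}(\pi)<2$. Later analyses use log-concavity [2, 14] or transportation-information inequalities [5].

The rate $\kappa$ is attained by CAVI on Gaussian targets [4]. On those targets, however, CAVI is the Gauss–Seidel method, which over-relaxation accelerates quadratically [23]. Extrapolation of related fixed-point schemes is also common in practice [17, 21]. The Gaussian example therefore leaves open whether the generalized correlation is an obstacle for other algorithms.

In this article we allow any algorithm that accesses the target through the conditional expectations computed by CAVI. We show that the number of such evaluations needed to go from error $R\ge1$ to error $\varepsilon\le1$ is
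$$
(1+o(1))\left[\frac{\log R}{\log(1/\kappa)}+\frac{\log(1/\varepsilon)}{\log(1/\kappa_\chi)}\right],
\qquad
\kappa_\chi=\frac{\chi-\sqrt{\chi^2-\kappa}}{\chi+\sqrt{\chi^2-\kappa}}. \tag{1.1}
$$
Here $\chi=2$ when the generalized correlation is taken over all distributions, and $\chi=1$ when it is taken over conjugate families, as in Remark 2 of [4]. For $\kappa=0.99$, a tenfold reduction of a large error costs about $229$ updates, whatever the algorithm. A tenfold reduction of a small error costs about $11.5$ updates if $\chi=1$, and less than one on average if $\chi=2$.

We use the oracle framework of Nemirovski and Yudin [15]. That basic methods can be unimprovable is known for gradient descent under one-point conditions [12] and for Bregman gradient methods [10]. Those function classes differ from ours, where the objective is entropy plus a bilinear form and a query reveals a whole function of one block. Closer oracle models appear in lower bounds for simplex matrix games [13, 22] and for randomized linear solvers [6, 8, 19]. Acceleration of Gaussian variational inference is studied in [16]. To our knowledge, no lower bound for general algorithms, and no rate better than $\kappa$, was known under the condition of [4].

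Two ingredients are new: a family of targets on which CAVI cannot be accelerated, and a universal bound on the spectrum of the linearized update. The targets combine the LeadingOnes function of black-box optimization [11] with the hierarchical noise of Derrida's generalized random energy model [9]. Our algorithm is a constrained form of Anderson extrapolation [1], analyzed in the manner of [18], with outlying eigenvalues treated as in [3].

Section 2 describes the setting, Section 3 states the results, and Section 4 illustrates them. Section 5 contains the main proofs and Section 6 a discussion. Two lemmas on adaptive queries are proved in the appendix.

## 2 Preliminary Background

### 2.1 Notation

Let $\pi$ be a positive density on a product $\mathcal X_1\times\mathcal X_2$ of standard Borel spaces. Let $q^\star=q_1^\star\otimes q_2^\star$ be a global minimizer of $D_{\rm KL}(q_1\otimes q_2\|\pi)$. We measure error by
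$$
J_j(q_j)=D_{\rm KL}(q_j\|q_j^\star)+D_{\rm KL}(q_j^\star\|q_j),\qquad J(q)=J_1(q_1)+J_2(q_2).
$$
This is twice the divergence $D_{{\rm KL},1/2}$ of [4].

Norms and inner products of functions on $\mathcal X_j$ refer to $L^2(q_j^\star)$ unless indicated, and "centered" refers to $q_j^\star$. We write $q_j[f]$ for the density proportional to $q_j^\star e^f$. A centered function $f$ is *$\delta$-sub-Gaussian* if $\log\int e^{tf}dq_j^\star\le t^2\delta^2/2$ for all real $t$. By Hölder's inequality, the least such $\delta$ is a seminorm. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm.

### 2.2 CAVI and the generalized correlation

The CAVI update of block $j$ is
$$
q_j\propto\exp\Big(\int\log\pi\,dq_{-j}\Big), \tag{2.1}
$$
and $q^\star$ is a fixed point of both updates [4, Lemma 1]. We consider two choices of families $\mathcal Q_1,\mathcal Q_2$.

* **Unrestricted families ($\chi=2$).** $\mathcal Q_j$ consists of all $q_j$ with $J_j(q_j)<\infty$.
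* **Conjugate families ($\chi=1$).** $\mathcal Q_j=\{q_j[f]:f\in\mathcal F_j\}$, where $\mathcal F_j$ is a linear space of centered functions with all exponential moments, and (2.1) maps $\mathcal Q_{-j}$ into $\mathcal Q_j$.

In both cases we assume that $\log\pi$ is integrable under $q_1\otimes q_2$ for all $q_j\in\mathcal Q_j$. The interaction of [4] is
$$
\Delta(q_1,q_2)=\int(q_1-q_1^\star)\otimes(q_2-q_2^\star)\log\pi .
$$
Our hypothesis, for a fixed $\kappa\in(0,1)$, is
$$
|\Delta(q_1,q_2)|\le\sqrt{\kappa\,J_1(q_1)J_2(q_2)}\qquad\text{for all }q_j\in\mathcal Q_j. \tag{2.2}
$$

This is exactly the condition $\mathrm{GCorr}(\pi)\le2\sqrt\kappa$ over these families. The definition in [4] minimizes over a weight $\alpha\in[0,1]$ between the two directions of the KL divergence, and (2.2) is the case $\alpha=1/2$. That weight is always optimal: multiply the two inequalities required at weight $\alpha$ and use $D_{{\rm KL},\alpha}D_{{\rm KL},1-\alpha}\le D_{{\rm KL},1/2}^2$.

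### 2.3 Algorithms built from block updates

An *instance* consists of a target satisfying (2.2), an unnormalized version $\tilde\pi$ of its density, and an initialization $q_2^{(0)}\in\mathcal Q_2$ with $J_2(q_2^{(0)})\le R$. An algorithm is given the state spaces, $\chi$, $\kappa$, $R$ and $q_2^{(0)}$. A *query* is a block $j$ and any distribution $q_{-j}$ for which the following integral exists. The answer is the entire function
$$
x_j\longmapsto\int\log\tilde\pi(x_j,x_{-j})\,q_{-j}(dx_{-j}).
$$
One CAVI update costs one query. Algorithms may be adaptive and randomized, and computation between queries is free. The output is a product distribution $\hat q$.

Say that $(T,\varepsilon)$ is *achievable* if some algorithm using $T$ queries has $J(\hat q)\le\varepsilon$ with probability at least $1/2$ on every instance. Let $\mathcal E_\chi(T,R)$ be the infimum of the achievable $\varepsilon$ for given $T$. Let $N_\chi(R,\varepsilon)$ be the least achievable $T$ for given $\varepsilon$. All our upper bounds use deterministic algorithms.

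## 3 Complexity analysis

### 3.1 Preliminaries

By the fixed-point equations, we can write
$$
\log\pi=\log q_1^\star+\log q_2^\star+W+\text{constant},\qquad \int W\,dq_1^\star=\int W\,dq_2^\star=0 .
$$
Then $\Delta(q_1,q_2)=\iint W\,dq_1dq_2$. The update (2.1) is $q_j[U_j(q_{-j})]$, where $U_j(q_{-j})=\int W\,dq_{-j}$ is centered.

In the unrestricted case, let $\mathcal F_j$ be the space of all centered functions with all exponential moments. In both cases let $\mathcal H_j$ be the $L^2$ closure of $\mathcal F_j$. The next two lemmas also hold with the blocks interchanged.

**Lemma 1.** *For $q_2\in\mathcal Q_2$, the function $f=U_1(q_2)$ lies in $\mathcal F_1$ and is $\sqrt{\kappa J_2(q_2)}$-sub-Gaussian. Moreover, $J_1(q_1[f])\le\kappa J_2(q_2)$.*

The last inequality is the contraction proved in [4].

**Lemma 2.** *There is an operator $K:\mathcal H_2\to\mathcal H_1$ with $\|K\|\le\sqrt\kappa$ such that $\langle f,Kg\rangle=\iint Wfg\,dq^\star$ for $f\in\mathcal F_1$ and $g\in\mathcal F_2$. It satisfies $\|Kg\|_{L^4}\le C\sqrt\kappa\|g\|$. If $g\in\mathcal F_2$ is $\delta$-sub-Gaussian with $\delta\le1$, then*
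$$
\Big\|\frac{dq_2[g]}{dq_2^\star}-1-g\Big\|\le C\delta^2,\qquad
\|U_1(q_2[g])-Kg\|\le C\delta^2,\qquad
\big|J_2(q_2[g])-\|g\|^2\big|\le C\delta^3 .
$$
*Here $C$ is a universal constant.*

Thus $K$ and $K^*$ are the linearizations of the two updates at $q^\star$.

### 3.2 Global phase

**Theorem 1 (Optimality of CAVI at large error).** *There is a constant $C_\kappa$ such that, for $\chi\in\{1,2\}$, $T\ge1$ and $R>0$,*
$$
(1+\kappa)\kappa^{T-1}R-C_\kappa T^2\log(2+R)\;\le\;\mathcal E_\chi(T,R)\;\le\;(1+\kappa)\kappa^{T-1}R .
$$
*The upper bound is achieved by sequential CAVI.*

The two bounds have ratio $1-o(1)$ whenever $\kappa^TR/\log^3R\to\infty$ as $R\to\infty$. In this range, no choice of step sizes, momentum, update order or randomization improves even the constant factor in the CAVI guarantee.

**Remark 1.** The lower bound already holds for targets on finite sets of size $\exp\{O(T\log(2+R))\}$. Their mode is a hidden word whose letters belong alternately to the two blocks. Each query can reveal only the next letter, and each letter reduces the error by a factor of about $\kappa$.

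### 3.3 Local phase

Lemma 2 allows every singular value of $K$ to be as large as $\sqrt\kappa$. For unrestricted families, only boundedly many can be substantially larger than half of this.

**Theorem 2 (Few slow modes).** *There is a universal sequence $\eta_k\to0$ with the following property. If (2.2) holds over the unrestricted families, then $K$ is compact and its singular values $\rho_1\ge\rho_2\ge\cdots$ satisfy*
$$
\rho_k\le\Big(\frac12+\eta_k\Big)\sqrt\kappa .
$$
*The constant $1/2$ cannot be lowered.*

A bounded number of slow modes can be removed by extrapolation. Given an integer $\ell$ and a bound $\Gamma$, define an *extrapolation cycle* from $q_2\in\mathcal Q_2$ as follows.

1. Perform $\ell+2$ sweeps of sequential CAVI, using $2\ell+4$ queries. Call the successive iterates of the second block $p_0,\dots,p_{\ell+1}$.
2. Among $c\in\mathbb R^{\ell+1}$ with $\sum_ic_i=1$ and $\sum_i|c_i|\le\Gamma$, minimize $\operatorname{Var}_{p_0}\big(\sum_{i=0}^\ell c_i\log(p_{i+1}/p_i)\big)$.
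3. Return $q_2^+\propto\prod_{i=0}^\ell p_i^{c_i}$.

The cycle uses neither $q^\star$ nor $K$.

**Proposition 1.** *Suppose the spectrum of $K^*K$ above $s^2$, where $0<s<1$, consists of at most $k$ eigenvalues counted with multiplicity. Put $\beta=s/(1+\sqrt{1-s^2})$. For each $\ell>k$ there are $\Gamma,\delta_0>0$, depending only on $(\kappa,s,k,\ell)$, such that $J_2(q_2)\le\delta_0^2$ implies $q_2^+\in\mathcal Q_2$ and*
$$
J_2(q_2^+)\le C_0\,\beta^{4\ell}J_2(q_2),\qquad C_0=8(1-\kappa)^{-2k-2}\beta^{-4k}.
$$

Running CAVI first and these cycles afterwards is optimal to leading order.

**Theorem 3 (Minimax number of block updates).** *Fix $\kappa\in(0,1)$ and $\chi\in\{1,2\}$, and define $\kappa_\chi$ by (1.1). As $R/\varepsilon\to\infty$ with $R\ge1\ge\varepsilon$,*
$$
N_\chi(R,\varepsilon)=(1+o(1))\left[\frac{\log R}{\log(1/\kappa)}+\frac{\log(1/\varepsilon)}{\log(1/\kappa_\chi)}\right].
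$$

**Remark 2.** We have $\kappa_2<7-4\sqrt3\approx0.0718$ for every $\kappa<1$. The rate $\kappa_1$ is Young's optimal over-relaxation factor [23]. The two costs add: work done during the first phase cannot be used to shorten the second.

## 4 Applications

**Two spins.** Let $\pi(x,y)\propto e^{\theta xy}$ on $\{-1,1\}^2$, with $0<\theta<1$. The optimum is uniform. If $q_j$ has mean $m_j$, then $\Delta=\theta m_1m_2$ and $J_j=m_j\operatorname{artanh}m_j$. The best constant in (2.2) is therefore $\kappa=\theta^2$, and $\rho_1=\sqrt\kappa$. So slow modes do occur under unrestricted families, and plain CAVI has local rate $\kappa$ on this target.

**Gaussian target.** After an affine change of variables in each block, a Gaussian target has the form
$$
\log\tilde\pi=-\tfrac12\|u\|^2-\tfrac12\|v\|^2+u'Bv,\qquad\|B\|<1 .
$$
Over the Gaussian location families, the best constant in (2.2) is $\kappa=\|B\|^2$ [4, Proposition 1]. The unrestricted constant is different.

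**Proposition 2.** *Over the unrestricted families, the best constant in (2.2) for this target is $4\|B\|^2$.*

*Proof.* If $q_j$ has mean $m_j$, then $\Delta=m_1'Bm_2$ and $\|m_j\|^2\le2D_{\rm KL}(q_j\|q_j^\star)\le2J_j$. This gives the upper bound.

For the lower bound, let $b_1,b_2$ be top unit singular vectors of $B$, and take $q_j=(1-t)N(0,I)+tN(\tau b_j,I)$. Then $|\Delta|=t^2\tau^2\|B\|$, while $J_j\le\tau^2/2-\log(1-t)$ by (5.1) below. Let $\tau\to\infty$ and then $t\to1$. ∎

Taking $B=(\sqrt\kappa/2)I_k$ gives $\rho_k=\sqrt\kappa/2$ for any $k$. This proves the sharpness assertion of Theorem 2.

**Probit regression.** Consider the latent-variable formulation with design matrix $X$ and prior $N(0,\tau^{-1}I)$. The conjugate families are Gaussian and truncated Gaussian distributions with varying location. Proposition 3 of [4] gives (2.2) over these families with $\kappa=\|X\|^2/(\|X\|^2+\tau)$. The resulting CAVI bound has order $(1+\|X\|^2/\tau)\log(1/\varepsilon)$. Since $\log(1/\kappa_1)\ge2\sqrt{1-\kappa}$, Theorem 3 shows that
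$$
\big(\tfrac12+o(1)\big)\sqrt{1+\|X\|^2/\tau}\,\log(1/\varepsilon)
$$
updates suffice as $\varepsilon\to0$, from any fixed initialization in the family.

## 5 Proofs of main results

### 5.1 Proof of Lemma 1

For $0<t<1$ and any distribution $p$,
$$
J_j\big((1-t)q_j^\star+tp\big)\le D_{\rm KL}(p\|q_j^\star)+\log\frac1{1-t}. \tag{5.1}
$$
Indeed, the forward divergence is bounded by convexity. The reverse divergence is bounded because the mixture dominates $(1-t)q_j^\star$.

In the conjugate case, $f\in\mathcal F_1$ by definition. In the unrestricted case, let $u>0$ and let $A=\{f>u\}$ have positive probability. Apply (2.2) and (5.1) with $t=1/2$ and $p=q_1^\star(\cdot\mid A)$. This gives
$$
u/2\le\sqrt{\kappa J_2(q_2)\log\{2/q_1^\star(A)\}} .
$$
The same holds for $-f$. Hence $f$ has Gaussian tails and belongs to $\mathcal F_1$.

We now use Herbst's argument. Put $\psi(t)=\log\int e^{tf}dq_1^\star$. Then $\Delta(q_1[tf],q_2)=\psi'(t)$ and $J_1(q_1[tf])=t\psi'(t)$. Thus (2.2) gives $|\psi'(t)|\le\kappa J_2(q_2)|t|$. Integration proves the sub-Gaussian bound, and $t=1$ proves the contraction. ∎

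### 5.2 Proof of Lemma 2

For $f\in\mathcal F_1$ and $g\in\mathcal F_2$, the function $|W|e^{|f|+|g|}$ is $q^\star$-integrable. This justifies the limits below. As $t\to0$,
$$
t^{-2}\Delta(q_1[tf],q_2[tg])\to\iint Wfg\,dq^\star,\qquad t^{-2}J_1(q_1[tf])\to\|f\|^2,
$$
and likewise for $J_2$. By (2.2), the bilinear form on the right defines an operator $K$ of norm at most $\sqrt\kappa$.

Put $r_g=dq_2[g]/dq_2^\star-1-g$. Since $\int W\,dq_1^\star=0$,
$$
\langle f,U_1(q_2[g])-Kg\rangle=\iint Wfr_g\,dq^\star=\lim_{t\to0}t^{-1}\langle U_2(q_1[tf]),r_g\rangle .
$$
Lemma 1 gives $\|U_2(q_1[tf])\|\le(1+o(1))|t|\,\|f\|$. Since $U_1(q_2[g])-Kg\in\mathcal H_1$, it follows that
$$
\|U_1(q_2[g])-Kg\|\le\|r_g\|. \tag{5.2}
$$

Suppose $g$ is $\delta$-sub-Gaussian with $\delta\le1$. The bounds $|e^g-1-g|\le g^2e^{|g|}$ and $1\le\int e^gdq_2^\star\le e^{\delta^2/2}$ give $\|r_g\|\le C\delta^2$. Also $J_2(q_2[g])=\langle g,g+r_g\rangle$. This proves the three displayed estimates.

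Finally, for any $g\in\mathcal F_2$ we have $\|r_{tg}\|=O(t^2)$. So (5.2) shows that $U_1(q_2[tg])/t\to Kg$ in $L^2$. Lemma 1 bounds the $L^4$ norms of these functions by $C\sqrt\kappa\|g\|+o(1)$. Fatou's lemma and density complete the proof. ∎

### 5.3 Proof of Theorem 2

Extend $K$ to $L^2(q_2^\star)$ by setting $K1=0$. In this proof, $C$ is universal.

**Step 1: compactness.** The kernel $W$ is an $L^1$ limit of finite sums of product functions. Hence $K$ maps an $L^\infty$ ball to a relatively compact subset of $L^1$. By Lemma 2 this image is bounded in $L^4$, so it is relatively compact in $L^2$.

The $L^4$ bound for $K^*$ gives $\|Kg\|\le C\|g\|_{L^{4/3}}$ by duality. If $\|g\|\le1$, then $\|g1_{\{|g|>A\}}\|_{L^{4/3}}\le A^{-1/2}$. Letting $A\to\infty$ proves that $K$ is compact.

**Step 2: an entire function.** We may assume $\rho_k\ge\sqrt\kappa/2$. Let $f_i,g_i$, $i\le k$, be the first $k$ pairs of unit singular functions. Since $f_i=Kg_i/\rho_i$ and $g_i=K^*f_i/\rho_i$, their $L^4$ norms are at most $C$.

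Fix $A>0$. Let $\mathbf f$ equal $k^{-1/2}(f_1,\dots,f_k)$ where this vector has length at most $A$, and zero elsewhere. Define $\mathbf g$ in the same way. By the fourth moment bound, each truncation changes the vector by at most $C/A$ in $L^2$. Consider
$$
\Phi(z)=\iint W(x,y)\exp\{z\,\mathbf f(x)\cdot\mathbf g(y)\}\,dq^\star,\qquad z\in\mathbb C .
$$
This function is entire, and
$$
\Phi(0)=0,\qquad\Phi'(0)\ge\rho_k-C\sqrt\kappa/A . \tag{5.3}
$$

For $\xi\sim N(0,I_k)$ and $\alpha\in\mathbb C$, define
$$
u_\alpha=\exp\{\alpha\,\xi\cdot\mathbf f-\alpha^2\|\mathbf f\|^2/2\},\qquad
v_\alpha=\exp\{\alpha\,\xi\cdot\mathbf g-\alpha^2\|\mathbf g\|^2/2\},
$$
where $\|\mathbf f\|$ and $\|\mathbf g\|$ are pointwise lengths. Gaussian integration gives
$$
\Phi(\alpha\tau)=\mathbb E_\xi\int u_\alpha\,Kv_\tau\,dq_1^\star,\qquad
\mathbb E_\xi\|u_\alpha\|^2\le e^{|\alpha|^2A^2}. \tag{5.4}
$$

**Step 3: two bounds on $\Phi$.** For a bounded positive function $u$ on $\mathcal X_j$, put $Z=\int u\,dq_j^\star$. For $0<t<1$, put $\ell_t=-\log(1-t)$ and
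$$
\Psi_t(u)=t^{-2}\Big\{Z\int u\log u\,dq_j^\star-Z^2\log Z+\ell_tZ^2\Big\}.
$$
Apply (2.2), Lemma 1 and (5.1) to mixtures of the form $(1-t)q_j^\star+t\,uq_j^\star/Z$. For bounded positive $u,v$, this yields
$$
|\langle u,Kv\rangle|\le\sqrt{\kappa\Psi_t(u)\Psi_t(v)},\qquad\|Kv\|\le\sqrt{\kappa\Psi_t(v)}. \tag{5.5}
$$

Let $X,X'$ be independent with law $q_1^\star$, and put $O=\mathbf f(X)\cdot\mathbf f(X')$. The second moment matrix of $\mathbf f$ is at most $I_k/k$. Hence $\mathbb EO^2\le1/k$, and also $|O|\le A^2$. For $u=u_\tau$ with $\tau>0$, Gaussian integration gives
$$
\mathbb E_\xi Z^2=\mathbb Ee^{\tau^2O}=1+o(1),
$$
$$
\mathbb E_\xi\Big[Z\int u\log u\,dq_1^\star\Big]
=\tau^2\,\mathbb E\Big[e^{\tau^2O}\Big(\tfrac12\|\mathbf f(X)\|^2+O\Big)\Big]\le\frac{\tau^2}2+o(1).
$$
Here $k\to\infty$ with $A,\tau$ fixed, and the error terms are uniform in the target. Since $-Z^2\log Z\le1$,
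$$
\mathbb E_\xi\Psi_t(u_\tau)\le t^{-2}(\tau^2/2+1+\ell_t)+o(1).
$$
The same bound holds for $v_\tau$.

The first inequality in (5.5), together with (5.4) and Cauchy–Schwarz, gives
$$
\Phi(\tau^2)\le\sqrt\kappa\,\{t^{-2}(\tau^2/2+1+\ell_t)+o(1)\}. \tag{5.6}
$$
Next fix $r\ge1$. Use (5.4) with $|\alpha|=1$ and $\tau=r$, and the second inequality in (5.5) with $t=1/2$. For all sufficiently large $k$,
$$
\max_{|z|=r}|\Phi(z)|\le C\sqrt\kappa\,e^{A^2/2}r .
$$

**Step 4: conclusion.** As in Liouville's theorem, this linear growth forces $\Phi$ to be almost linear. For $r\ge\max(1,2\tau^2)$, Cauchy's estimates give
$$
|\Phi(\tau^2)-\tau^2\Phi'(0)|\le C\sqrt\kappa\,e^{A^2/2}\tau^4/r .
$$
Combining this with (5.3) and (5.6),
$$
\frac{\rho_k}{\sqrt\kappa}\le\frac CA+\frac1{t^2}\Big(\frac12+\frac{1+\ell_t}{\tau^2}\Big)+\frac{Ce^{A^2/2}\tau^2}r+o(1).
$$
The right side does not depend on the target or on $\kappa$. Take the limits $k\to\infty$, $r\to\infty$, $\tau\to\infty$, $t\to1$ and $A\to\infty$, in that order. Sharpness was shown in Section 4. ∎

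### 5.4 Proofs of Proposition 1 and the upper bounds

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and define
$$
P(z)=\frac{\mathsf T_{2(\ell-k)}(\sqrt z/s)}{\mathsf T_{2(\ell-k)}(1/s)}\prod_{\rho_i>s}\frac{z-\rho_i^2}{1-\rho_i^2}.
$$
This is a polynomial of degree at most $\ell$ with $P(1)=1$. Since $\rho_i^2\le\kappa$ and $\mathsf T_m(1/s)\ge\beta^{-m}/2$,
$$
\|P(K^*K)\|\le2(1-\kappa)^{-k}\beta^{2(\ell-k)} .
$$
The sum of the absolute values of its coefficients is bounded by some $\Gamma=\Gamma(\kappa,s,k,\ell)$. We use this $\Gamma$ in the cycle.

Put $\delta^2=J_2(q_2)$, and assume $2\Gamma\delta\le1$. Implied constants below depend only on $(\kappa,s,k,\ell)$. By Lemma 1, $p_i=q_2[g_i]$ for $\delta$-sub-Gaussian functions $g_i\in\mathcal F_2$, and the intermediate iterates of the first block have the same property. Two applications of Lemma 2 give $g_{i+1}=K^*Kg_i+O(\delta^2)$ in $L^2$.

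For feasible $c$, put $P_c(z)=\sum_ic_iz^i$. The function $\sum_ic_i(g_{i+1}-g_i)$ is $2\Gamma\delta$-sub-Gaussian, and $\|dp_0/dq_2^\star-1\|=O(\delta)$. Its variance under $p_0$ thus differs from its squared norm by $O(\delta^3)$. The objective in the cycle is therefore
$$
\|(I-K^*K)P_c(K^*K)g_0\|^2+O(\delta^3),
$$
uniformly in $c$. The output is $q_2^+=q_2[\sum_ic_ig_i]\in\mathcal Q_2$. Compare the minimizing $c$ with the coefficients of $P$, and use $(1-\kappa)I\preceq I-K^*K\preceq I$. Lemma 2 gives
$$
J_2(q_2^+)=\|P_c(K^*K)g_0\|^2+O(\delta^3)\le(1-\kappa)^{-2}\|P(K^*K)\|^2\delta^2+O(\delta^3).
$$
Choosing $\delta_0$ small proves Proposition 1.

The upper bound of Theorem 1 follows from Lemma 1: after $T$ updates, the two current factors have errors at most $\kappa^{T-1}R$ and $\kappa^TR$.

For Theorem 3, take $s=\sqrt\kappa$ and $k=0$ if $\chi=1$. If $\chi=2$, take any $s\in(\sqrt\kappa/2,\sqrt\kappa)$, and obtain $k$ from Theorem 2. Choose $\ell$ with $C_0\beta^{4\ell}<1$. Run CAVI until its guarantee is below $\delta_0^2$, repeat the cycle, and finish by updating the first block. The number of queries is at most
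$$
\frac{\log R}{\log(1/\kappa)}+\frac{(2\ell+4)\log(1/\varepsilon)}{4\ell\log(1/\beta)-\log C_0}+O(1).
$$
Let $R/\varepsilon\to\infty$, then $\ell\to\infty$, and then $s\downarrow\sqrt\kappa/2$ if $\chi=2$. In both cases the final value of $\beta^2$ is $\kappa_\chi$. ∎

### 5.5 A family of hard targets

In Sections 5.5 and 5.6, constants depend only on $\kappa$. Choose an even integer $n\ge2$, an alphabet size $M\ge3$, numbers $h>0$ and $\lambda\in(0,\kappa]$, and an $M\times M$ matrix $B$. Put
$$
h_p=h\lambda^{p-1}\ \ (0\le p<n),\qquad h_n=0,\qquad L=n\log M,\qquad\omega=L/h_{n-1}.
$$

Identify a word $w\in[M]^n$ with the pair $(x,y)$ formed by its letters in odd and even positions. Draw $w^\star=(x^\star,y^\star)$ uniformly. Let $\operatorname{pre}(w)$ be the length of the longest common prefix of $w$ and $w^\star$. Independently attach a standard normal variable $G(w_1\cdots w_p)$ to each nonempty word of length at most $n$, and set
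$$
V(w)=h_{\operatorname{pre}(w)}+\sum_{p=1}^nG(w_1\cdots w_p).
$$

The two blocks are $(x,u)$ and $(y,v)$, with $u,v\in\mathbb R^M$. Writing $e_i$ for the standard basis vectors, the target is
$$
\log\tilde\pi=-V(x,y)-\tfrac12\|u\|^2-\tfrac12\|v\|^2+u'B(v+e_{w_n}). \tag{5.7}
$$
The letter $w_n$ belongs to the second block. The initialization is the uniform law on $y$ times $N(0,I)$. The conjugate families consist of products of a positive law on the letters and a Gaussian $N(m,I)$. They do not depend on the random choices.

Let $\mathcal G$ be the event that the sum in the definition of $V$ has absolute value at most $L$ for every $w$. A union bound gives
$$
\mathbb P(\mathcal G^c)\le2M^ne^{-L^2/(2n)},
$$
which tends to zero as $M\to\infty$, uniformly in $n$.

Define $a_1(x)=h_{\operatorname{pre}(x,y^\star)}$ and $a_2(y)=h_{\operatorname{pre}(x^\star,y)}$. These vanish at $x^\star$ and $y^\star$, and are otherwise at least $h_{n-1}$. For $x\ne x^\star$ and $y\ne y^\star$, the two prefix lengths have opposite parity. Consequently,
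$$
h_{\operatorname{pre}(x,y)}=\max(a_1,a_2),\qquad\min(a_1,a_2)\le\sqrt{\lambda a_1a_2}. \tag{5.8}
$$
Finally, put
$$
H=\begin{pmatrix}0&B\\B'&0\end{pmatrix},\qquad e=(0,e_{w_n^\star}),\qquad \mathbf m(q)=\big(\mathbb E_qu,\ \mathbb E_q(v+e_{w_n})\big).
$$

**Lemma 3.** *Suppose $\mathcal G$ holds, $\|B\|\le\sqrt\kappa$, $M\ge h_0$, and $\omega$ is sufficiently small in terms of $\kappa$. Then (5.7) has a global mean-field minimizer $q^\star$ with the following properties.*

*(a) For either choice of families, $|\Delta|\le\gamma\sqrt{J_1J_2}$, where*
$$
\gamma=\max\{\sqrt\lambda+C\omega,\ \chi\|B\|\}+C\|B\|\sqrt\omega .
$$

*(b) $J_2(q_2^{(0)})\le h+CL$.*

*(c) Every product $q$ satisfies $J(q)\ge\mathbb E_q[a_1(x)+a_2(y)]-CL$.*

*(d) Every product $q$ with $J(q)<\infty$ satisfies $\|\mathbf m(q)-\mathbf m(q^\star)\|\le C\sqrt{J(q)}$. Also $\|\mathbf m(q^\star)\|\le C$ and $\|e-(I-H)\mathbf m(q^\star)\|\le1/M$.*

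*Proof.* For a given law $\mu_j$ of the letters and a given mean $m_j$ of the continuous variable, the best factor is $\mu_j\otimes N(m_j,I)$. Up to a constant, the objective is then
$$
\mathbb E_{\mu_1\otimes\mu_2}V-\operatorname{Ent}(\mu_1)-\operatorname{Ent}(\mu_2)
+\tfrac12\|m_1\|^2+\tfrac12\|m_2\|^2-m_1'B(m_2+\bar e).
$$
Here $\operatorname{Ent}$ is Shannon entropy and $\bar e=\mathbb E_{\mu_2}e_{w_n}$. This function is continuous and coercive, so it has a minimizer, which we now denote by $(\mu_j,m_j)$.

The last three terms sum to at least $-C$, and the entropies sum to at most $L$. Comparison with the point mass at $w^\star$ and zero means gives $\mathbb E_{\mu_1\otimes\mu_2}\max(a_1,a_2)\le CL$.

The fixed-point equations are $(I-H)\mathbf m(q^\star)=(0,\bar e)$ and
$$
\mu_1(x)\propto\exp\{-\mathbb E_{\mu_2}V(x,\cdot)\},\qquad
\mu_2(y)\propto\exp\{-\mathbb E_{\mu_1}V(\cdot,y)+(B'm_1)_{w_n}\}.
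$$
The first gives $\|\mathbf m(q^\star)\|\le C$. By (5.8), the exponents in the other two are $-a_j+O(L)$. Their normalizing constants lie between $e^{-CL}$ and $e^{CL}$. Thus
$$
|\log\mu_j+a_j|\le CL\qquad\text{everywhere}. \tag{5.9}
$$
This implies (b) and (c), since every law on the letters has entropy at most $L$. It also gives $\mu_2(y\ne y^\star)\le e^{CL-h_{n-1}}\le1/(2M)$ for small $\omega$. This proves the last assertion in (d).

Now let $q_j$ have letter marginal $\nu_j$, and let $d_j$ be the mean of its continuous variable minus $m_j$. Let $I_j$ be the sum of the two KL divergences between $\nu_j$ and $\mu_j$. We claim that
$$
S_j:=\sum_z|\nu_j(z)-\mu_j(z)|\sqrt{a_j(z)}\le(1+C\omega)\sqrt{I_j}. \tag{5.10}
$$
Write $\operatorname{lm}(b,c)=(b-c)/(\log b-\log c)$ for the logarithmic mean, so that $I_j=\sum(\nu_j-\mu_j)^2/\operatorname{lm}(\nu_j,\mu_j)$. Cauchy–Schwarz gives $S_j^2\le I_j\sum a_j\operatorname{lm}(\nu_j,\mu_j)$. At points where $a_j>0$, monotonicity of $\operatorname{lm}$ and (5.9) give
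$$
a_j\operatorname{lm}(\nu_j,\mu_j)\le a_j\operatorname{lm}(\nu_j+e^{-2L},\mu_j)\le\frac{\nu_j+e^{-2L}}{1-C\omega}.
$$
The sum is at most $(1+e^{-L})/(1-C\omega)$. Since $e^{-L}\le1/h_0\le\omega$, this proves (5.10).

Put $d_e=\mathbb E_{\nu_2}e_{w_n}-\bar e$. Expanding around $y^\star$ gives
$$
\|d_e\|\le\sqrt2\,S_2/\sqrt{h_{n-1}}\le C\sqrt{\omega I_2}.
$$
We also have
$$
J_j(q_j)\ge I_j+\|d_j\|^2/\chi. \tag{5.11}
$$
For conjugate families this is an identity. For an arbitrary $q_j$, the forward divergence from the product $q_j^\star$ is at least $D_{\rm KL}(\nu_j\|\mu_j)+\|d_j\|^2/2$. The reverse divergence is at least $D_{\rm KL}(\mu_j\|\nu_j)$. This proves (5.11) with $\chi=2$, and completes (d).

For (a), write
$$
\Delta=-\sum_{x,y}(\nu_1-\mu_1)(x)\,(\nu_2-\mu_2)(y)\,V(x,y)+d_1'B(d_2+d_e).
$$
In the sum, we may replace $V(x,y)$ by
$$
V(x,y)-V(x,y^\star)-V(x^\star,y)+V(x^\star,y^\star).
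$$
This vanishes if $x=x^\star$ or $y=y^\star$. Otherwise, by (5.8), its absolute value is at most $\min(a_1,a_2)+4L\le(\sqrt\lambda+4\omega)\sqrt{a_1a_2}$. Therefore
$$
|\Delta|\le(\sqrt\lambda+C\omega)\sqrt{I_1I_2}+\|B\|\,\|d_1\|\,\|d_2\|+C\|B\|\sqrt\omega\,\|d_1\|\sqrt{I_2}.
$$
Cauchy–Schwarz and (5.11) prove (a). ∎

The next lemma says that a query reveals essentially one letter. It is proved in Appendix A. In it, $B$ is independent of $(w^\star,G)$, and the *seed* consists of $B$ and the algorithm's own randomness.

**Lemma 4.** *For any algorithm and $0\le t\le n$, the joint law of $w^\star$, the seed and the first $t$ answers is within total variation distance $h_0\sqrt{t/M}$ of a law with the following property: $w^\star_{t+1},\dots,w^\star_n$ are independent and uniform, even given the seed and these answers.*

Suppose an algorithm makes $T\le n-2$ queries. Under the comparison law of Lemma 4, the expected $\hat q$-probability that letter $T+1$ or letter $T+2$ is correct is at most $2/M$. By Markov's inequality, this $\hat q$-probability is at most $20/M$ with probability at least $0.9$.

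If both letters are wrong, then $a_1+a_2\ge h_T+h_{T+1}$, because the letters belong to different blocks. Thus, outside an event of probability $0.1+h_0\sqrt{T/M}$, whenever Lemma 3 applies we have
$$
J(\hat q)\ge(1-20/M)(h_T+h_{T+1})-CL. \tag{5.12}
$$

### 5.6 Proof of the lower bound in Theorem 1

We may assume $\kappa^TR\ge C_1T^2\log(2+R)$, for a large constant $C_1$ chosen last. Otherwise the assertion is trivial once $C_\kappa\ge2C_1/\kappa$.

Take $B=0$, the even $n\in\{T+2,T+3\}$, and
$$
M=\lceil R^4\rceil,\qquad h=R-C_2L,\qquad\lambda=\kappa\Big(1-\frac{C_3L}{\kappa^TR}\Big).
$$
Then $L\le20T\log(2+R)$. For large $C_1$, we have $h\ge R/2$ and $\lambda^{T+1}\ge\kappa^{T+1}/2$. It follows that
$$
\omega\le\frac{4L}{\kappa^{T+1}R}\le\frac{80}{\kappa C_1}.
$$
Moreover, $M\ge h_0$, and both $h_0\sqrt{T/M}$ and $\mathbb P(\mathcal G^c)$ are at most $0.01$.

Choose $C_2$ so that Lemma 3(b) gives initial error at most $R$. Choose $C_3$ so that $\sqrt\lambda+C\omega\le\sqrt\kappa$ in Lemma 3(a). Neither choice depends on $C_1$. On $\mathcal G$, the target is then a valid instance for both values of $\chi$.

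For $j\in\{T-1,T\}$, Bernoulli's inequality gives $h\lambda^j\ge\kappa^jR-CTL$. By (5.12), with probability greater than $1/2$ the instance is valid and
$$
J(\hat q)\ge(1+\kappa)\kappa^{T-1}R-CTL .
$$
Averaging gives a fixed valid instance on which this holds with probability greater than $1/2$. This proves the theorem. Since $B=0$, the Gaussian coordinates can be deleted, which proves Remark 1. ∎

### 5.7 Proof of the lower bound in Theorem 3

We need a lower bound for linear systems that allows the right-hand side to be discovered late. When it is known from the start, bounds of this kind are classical for deterministic algorithms [15] and recent for randomized ones [6, 8, 19]. The proof of the following version is in Appendix A.

**Lemma 5.** *Fix $\beta\in(0,1)$, and put $\sigma=\beta/(1+\beta^2)$. Let $B$ have independent $N(0,\sigma^2/M)$ entries, and define $H$ as above. Let $e\in\mathbb R^{2M}$ be a unit vector contained in a seed independent of $B$.*

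*Let $z_1,\dots,z_m$ be orthonormal vectors, each in one summand of $\mathbb R^M\oplus\mathbb R^M$, where $z_i$ is determined by the seed and $Hz_1,\dots,Hz_{i-1}$. Let $P_t$ be the projection onto the span of $z_1,\dots,z_t$.*

*If $M$ is large and $m\le M^{1/8}$, then with probability at least $1-4M^{-1/4}$, every $0\le t\le m$ and every $z\in\operatorname{span}(z_1,\dots,z_m)$ satisfy*
$$
1\le C_\beta\|P_te\|+C_\beta\,\beta^{-(m-t)}\Big\{\|e-(I-H)z\|+M^{-1/4}(1+\|z\|)\Big\}.
$$

Fix $\lambda\in(0,\kappa)$ and $\beta\in(0,1)$ such that $2\sigma<\sqrt\kappa/\chi$. Constants may now also depend on these parameters. Put
$$
S=\log(R/\varepsilon),\qquad M=\lceil e^{S^2}\rceil,\qquad T=N_\chi(R,\varepsilon).
$$
The CAVI bound gives $T=O(S)$. Fix an algorithm achieving $(T,\varepsilon)$, and draw $B$ as in Lemma 5. We use the standard bound
$$
\mathbb P\{\|B\|>\sigma(2+r/\sqrt M)\}\le e^{-r^2/2},\qquad r>0,
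$$
from [7, Theorem II.13]. It shows that $\chi\|B\|$ is at most a fixed number below $\sqrt\kappa$, with probability tending to one.

**Case 1: $R\ge S^5$.** Use (5.7) with $h=R/2$. Let $n$ be the largest even integer with $h\lambda^{n-2}\ge S^4$. Then
$$
n=\frac{\log R}{\log(1/\lambda)}+O(\log S),\qquad L=O(S^3),\qquad\omega=O(1/S).
$$
Also $M\ge h_0$ and $h_0\sqrt{n/M}\to0$. By Lemma 3, the instance is valid with probability tending to one.

If $T\le n-2$, then (5.12) gives $J(\hat q)>1$ with probability at least $0.9-o(1)$, a contradiction. Hence $T\ge n-1$.

An answer to a query depends on $B$ only through one product with $B$ or $B'$. The vector being multiplied is $\mathbb E(v+e_{w_n})$ or $\mathbb Eu$ under the queried distribution. Append two more products, with the two components of $\mathbf m(\hat q)$, using zero if a mean is undefined.

Orthonormalize these $T+2$ vectors in order. Whenever one adds no new direction, insert a new unit vector in the same summand by a fixed rule. The resulting vectors $z_1,\dots,z_{T+2}$ satisfy Lemma 5, with $(w^\star,G)$ included in its seed. Their span contains $\mathbf m(\hat q)$.

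Take $t=n-1$. The projection $P_t$ is determined by the algorithm's randomness and its first $t-1$ answers. Lemma 4 therefore gives
$$
\mathbb E\|P_te\|^2\le t/M+h_0\sqrt{t/M}\longrightarrow0 .
$$
On the event that the instance is valid and $J(\hat q)\le\varepsilon$, Lemma 3(d) gives
$$
\|\mathbf m(\hat q)\|\le C,\qquad\|e-(I-H)\mathbf m(\hat q)\|\le M^{-1}+C\sqrt\varepsilon .
$$
This event has probability at least $1/2-o(1)$. For large $S$ it therefore meets both the event of Lemma 5 and the event $C_\beta\|P_te\|\le1/2$. Since $M^{-1/4}\le\sqrt\varepsilon$, we obtain $1\le C\beta^{-(T+2-t)}\sqrt\varepsilon$. Hence
$$
T\ge\frac{\log R}{\log(1/\lambda)}+\frac{\log(1/\varepsilon)}{\log(1/\beta^2)}-O(\log S). \tag{5.13}
$$

**Case 2: $R<S^5$.** Use instead the Gaussian target
$$
\log\tilde\pi=-\tfrac12\|u\|^2-\tfrac12\|v\|^2+u'B\{v+(1-\kappa)e_1\},
$$
initialized at $N(0,I)$. By Section 4, condition (2.2) holds when $\chi\|B\|\le\sqrt\kappa$. The optimal means satisfy $m_1=B\{m_2+(1-\kappa)e_1\}$ and $m_2=B'm_1$. Thus $\|m_2\|\le\kappa$, and the initial error is at most $1\le R$.

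Repeat the last part of Case 1 with $t=0$, $e=(0,e_1)$ and
$$
z=(1-\kappa)^{-1}\big(\mathbb E_{\hat q}u,\ \mathbb E_{\hat q}v+(1-\kappa)e_1\big).
$$
This gives $T\ge\log(1/\varepsilon)/\log(1/\beta^2)-O(1)$. Since $\log R=O(\log S)$, inequality (5.13) holds in this case too.

Finally, let $S\to\infty$, and then let $\lambda\uparrow\kappa$ and $2\sigma\uparrow\sqrt\kappa/\chi$. Because
$$
\beta^2=\frac{1-\sqrt{1-4\sigma^2}}{1+\sqrt{1-4\sigma^2}}\longrightarrow\kappa_\chi,
$$
inequality (5.13) proves the lower bound. ∎

## 6 Discussion

The generalized correlation gives the exact difficulty of two-block mean-field inference while the error is large. At small error it still determines the minimax rate, but that rate is much faster than the CAVI rate and depends on the families over which the correlation is measured.

Our results count queries, and do not address the cost of evaluating or storing the answers. They are also worst-case statements. The targets in Theorem 1 are discrete, and the theorem does not rule out global acceleration under additional structure.

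For fixed $\kappa$, we locate the change of phase only between a constant and order $\log^3R$. It would be useful to close this gap, and to find the optimal sequence $\eta_k$ in Theorem 2, which controls the length of the extrapolation cycle. The corresponding minimax problem for three or more blocks is not treated here.

## Appendix A. Auxiliary results on adaptive queries

Both proofs use Gaussian conditioning, as in [20]. Suppose a matrix with independent standard normal entries is multiplied adaptively from the left and right. Given the answers, its compression to the orthogonal complements of the left and right queries is again standard Gaussian. This follows by induction: given the past, each query observes a fixed linear projection of the remaining Gaussian matrix.

### Proof of Lemma 4

Write $V=h_0+\sum_{p=1}^nV_p$, where
$$
V_p(w_1\cdots w_p)=G(w_1\cdots w_p)-(h_{p-1}-h_p)\,1\{w_1\cdots w_p=w_1^\star\cdots w_p^\star\}.
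$$
View $V_p$ as a matrix with rows indexed by the letters in odd positions and columns indexed by those in even positions. It is a standard Gaussian matrix plus a matrix $A_p$ with one nonzero entry. Given the seed, the answer to a query is determined by one product with $V_p$ or $V_p'$ for each $p$.

We first replace the fixed noise by fresh noise. Orthonormalize the queries to $V_p$, separately on each side. A query in the span of earlier ones has a known answer. For a new unit right query $z$, let $P$ project onto the earlier left queries. Then $PV_pz$ is already known. Given the past and $w^\star$, the vector $(I-P)V_pz$ has the law of $(I-P)(A_pz+\xi)$, with $\xi$ fresh and standard Gaussian. The same holds for left queries.

The answers can therefore be simulated, without knowledge of $w^\star$, from the following experiment. In round $i$, for every $p$, one chooses $z_{i,p}$ of norm at most one and observes $A_pz_{i,p}$ or $A_p'z_{i,p}$ in fresh standard Gaussian noise.

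Define a comparison experiment by replacing $A_p$ with zero in round $i$ whenever $p>i$. Its first $i$ rounds depend on $w^\star$ only through the first $i$ letters. It therefore has the required independence property.

For $p>i$, both the row index and the column index of the nonzero entry of $A_p$ contain one of $w_i^\star,w_{i+1}^\star$. In the comparison experiment, given everything before round $i$, each index thus takes any specified value with probability at most $1/M$. The expected squared signal removed from observation $(i,p)$ is at most $(h_{p-1}-h_p)^2/M$.

By the chain rule, the KL divergence from the comparison experiment to the true one, including $w^\star$ and the seed, is at most
$$
\frac1{2M}\sum_{i=1}^t\sum_{p>i}(h_{p-1}-h_p)^2\le\frac{t\,h_0^2}{2M}.
$$
Pinsker's inequality and data processing finish the proof. ∎

### Proof of Lemma 5

After enlarging the probability space, Gaussian conditioning gives
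$$
(I-P_{i-1})Hz_i=\sigma(I-P_{i-1})\xi_i .
$$
Here $\xi_i$ is, given the past, a $N(0,I/M)$ vector in the summand opposite to $z_i$. Symmetry gives $\langle z_j,Hz_i\rangle=\sigma\langle\xi_j,z_i\rangle$ for $j<i$. Therefore
$$
Hz_i=\sigma\xi_i+\sigma\sum_{j<i}\big(\langle\xi_j,z_i\rangle-\langle\xi_i,z_j\rangle\big)z_j. \tag{A.1}
$$

Let $Z$ and $\Xi$ have columns $z_i$ and $\xi_i$. Let $N$ be the strictly upper triangular part of $\Xi'Z$. The entries of $\Xi'Z-N$ and $\Xi'e$ have second moment at most $1/M$. Those of $\Xi'\Xi-I$ have second moment at most $2/M$.

Put $\zeta=M^{-1/4}$. By Markov's inequality, with probability at least $1-4m^2/(M\zeta^2)\ge1-4\zeta$, all three arrays have Frobenius norm at most $\zeta$. Work on this event. Then $\|\Xi\|\le1+\zeta$ and $\|N\|\le1+2\zeta$, and (A.1) gives
$$
\|HZ-\sigma(\Xi+ZN)\|\le\zeta .
$$

Write $z=(1+\beta^2)Zc$, and set
$$
r=e-(Z-\beta\Xi)c,\qquad\eta=\|e-(I-H)z\|+\zeta(1+\|z\|).
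$$
Since $\sigma(1+\beta^2)=\beta$, direct multiplication gives
$$
(I-\beta Z\Xi')r=e-(I-H)z+O\big(\zeta(1+\|z\|)\big).
$$
For large $M$, we have $\beta(1+2\zeta)\le(1+\beta)/2$. Hence $\|r\|\le C_\beta\eta$. Multiplying the definition of $r$ by $Z'$ and by $\Xi'$ now gives
$$
(I-\beta N')c=Z'e+O(\eta),\qquad(\beta I-N)c=O(\eta). \tag{A.2}
$$

The first $t$ rows of the first equation involve only $c_1,\dots,c_t$. A Neumann series gives
$$
\|(c_1,\dots,c_t)\|\le C_\beta(\|P_te\|+\eta).
$$
The last $m-t$ rows of the second equation involve only $c_{t+1},\dots,c_m$. The corresponding block $N_0$ of $N$ satisfies $N_0^{m-t}=0$, so
$$
\|(\beta I-N_0)^{-1}\|\le\sum_{j<m-t}\beta^{-j-1}(1+2\zeta)^j\le C_\beta\beta^{-(m-t)} .
$$
Here we used $m\zeta\le1$. Thus $\|(c_{t+1},\dots,c_m)\|\le C_\beta\beta^{-(m-t)}\eta$. Since $1=\|e\|\le\|r\|+3\|c\|$, the lemma follows. ∎
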